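# When Is a Deterministic MDP a Bandit? Necklaces and the Decoupling of Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the cycles of a deterministic Markov Decision Process (MDP) share no edges, its optimal logarithmic regret is given by a bandit formula. This formula extends to every graph by charging each edge according to the cheapest cycle through it. We ask on which graphs it remains correct, and answer the question for Gaussian rewards. The only obstruction is a *necklace*: a cycle that runs once along each of several disjoint cycles. Let $\lambda$ be the size of the largest necklace left after contracting the optimal cycle. The formula is exact for all rewards if and only if $\lambda=0$. For every other graph, its worst multiplicative error over rewards and edge subdivisions is $\Theta(\sqrt\lambda)$, with absolute constants. It follows that the worst error with $N$ state-action pairs is $\Theta(N^{1/3})$. This order is reached by adding one suboptimal action to a line search problem, which lowers its optimal regret by that factor. In episodic problems the worst error is exactly $4$.

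## I. INTRODUCTION

In a multi-armed bandit, the smallest regret that a learning algorithm can achieve is a sum with one term per suboptimal arm [2]. In an MDP, it is the value of an optimization problem in which all state-action pairs interact, because a learner that wants to sample one pair must travel through others. Such a description is exact, but it does not show which features of the system make learning expensive.

Tranos and Proutiere [1] found that the optimization problem decouples when transitions are deterministic and cycles are disjoint. Each cycle then acts as an arm. Most transition graphs, however, have many overlapping cycles. We ask which overlaps actually destroy the analogy with bandits, and by how much.

### A. Related Work

Problem-specific bounds in the form of optimization problems go back at least to Graves and Lai [3]. The bound for deterministic MDPs is due to [1]. Boone and Maillard [4] extended it to communicating MDPs and proved that it is hard to compute in general. Boone [5] gave a matching algorithm.

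Closed forms have been studied mainly in episodic problems. For deterministic transitions, Dann et al. [6] bound the regret from both sides by sums of inverse return gaps, with a polynomial gap in the horizon. In combinatorial semi-bandits with independent rewards, Degenne and Perchet [7] bound the regret from above by the analogous sum, times the squared logarithm of the action size. The formula studied here is the average-reward version of these sums. That informative suboptimal actions can lower the regret is known in linear bandits [8], where actions share parameters. In our model, an action reveals only its own reward.

### B. Contributions

Our main result, Theorem 3, determines the accuracy of the bandit formula on every graph, taken together with its subdivisions, up to an absolute constant. To our knowledge, no such characterization was known. It yields a closed-form regret lower bound for deterministic MDPs with arbitrary overlaps. Theorem 2 identifies the case of exact equality, and so gives a converse to the decoupling result of [1].

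We then derive the sharp worst case in terms of the number of state-action pairs, and show that closing the line search of [1] into a ring halves its regret. For the episodic setting of [6], with a unique optimal trajectory, we obtain the best possible horizon-free constant.

## II. PROBLEM FORMULATION

This section fixes the model, the two quantities to be compared, and the graph parameter that relates them.

### A. Deterministic Markov Decision Processes

A communicating deterministic MDP (DMDP) $\phi$ consists of a finite strongly connected directed multigraph $G$ and a mean reward $r_e\in\mathbb R$ for each edge. Vertices are states, and the $N$ edges are state-action pairs. Traversing $e$ yields an independent $\mathcal N(r_e,1)$ reward. The learner knows $G$ but not $r$.

Cycles are directed and simple. The gain $g(Z)$ of a cycle $Z$ is its average mean reward. We assume that $G$ has at least two cycles, and let $\Phi(G)$ be the set of DMDPs on $G$ with a unique cycle $Z^\star$ of maximal gain $g^\star$. The regret $R_T^\pi(\phi)$ of a policy $\pi$ is the optimal expected reward in $T$ steps minus that of $\pi$. A policy is *uniformly good* if $R_T^\pi(\phi)=o(T^\alpha)$ for all $\phi\in\Phi(G)$ and $\alpha>0$.

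For a function $f$ on edges and a walk $W$, we write $f(W)=\sum_{e\in W}f_e$, counting multiplicities. The costs $g^\star-r_e$ have no negative cycle, so there is a potential $p$ on states with
$$\delta_e:=g^\star-r_e+p(\mathrm{tail}\,e)-p(\mathrm{head}\,e)\ge0 .$$
We call $\delta(W)$ the *gap* of $W$. A cycle has gap $\delta(Z)=|Z|(g^\star-g(Z))$, so $\delta$ vanishes on $Z^\star$.

Given rates $x_Z\ge0$ for the cycles $Z\ne Z^\star$, let $\eta_e=\sum_{Z\ni e}x_Z$. The Gaussian form of the bound in [1] is
$$C(\phi)=\min_{x\ge0}\sum_{Z\neq Z^\star}x_Z\,\delta(Z)\quad\text{subject to}\quad\sum_{e\in Z\setminus Z^\star}\frac2{\eta_e}\le\delta(Z)^2\quad\forall Z\ne Z^\star.\tag{1}$$
We compare it with the *bandit formula*
$$B(\phi)=\sum_{e\notin Z^\star}\frac2{D_e},\qquad D_e=\min_{Z\ni e}\delta(Z),$$
which can be evaluated by shortest paths. If the cycles are edge-disjoint, then $B(\phi)=\sum_{Z\ne Z^\star}2/(g^\star-g(Z))$. This is the Lai–Robbins constant with one arm per cycle.

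### B. Reduced Graphs and Necklaces

The *reduced graph* $G^\circ$ is obtained by deleting the edges of $Z^\star$ and merging its states into one state $o$. Every cycle of $G^\circ$ lifts to a cycle of $G$ with the same gap, by adding an arc of $Z^\star$ if needed. Conversely, every cycle $Z\neq Z^\star$ of $G$ projects to an edge-disjoint union of cycles of $G^\circ$, whose constraints in (1) imply that of $Z$.

Hence $C(\phi)$ and $D_e$ can be computed from the cycles of $G^\circ$. Moreover, any $\delta\ge0$ on $G^\circ$ that gives every cycle a positive gap comes from a DMDP with optimal cycle $Z^\star$: take $r=-\delta$ outside $Z^\star$ and $r=0$ on it.

**Definition 1.** A *necklace* consists of a cycle, the *string*, and pairwise state-disjoint cycles, the *beads*, such that the intersection of each bead with the string is a single path with at least one edge. We denote by $\lambda=\lambda(G,Z^\star)$ the largest number of beads of a necklace in $G^\circ$.

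For example, take a directed ring with a self-loop at each state, as in [1, Fig. 2]. Split each state into an entry and an exit joined by an edge. The ring becomes a string, and the loops become beads.

A *subdivision* of $G$ replaces edges outside $Z^\star$ by directed paths. It does not change $\lambda$. In (1), subdividing an edge into $n$ edges has the same effect as multiplying its reward variance by $n$.

**Definition 2.** The *distortion* $\kappa(G,Z^\star)$ is the supremum of $B(\phi)/C(\phi)$ over the DMDPs on subdivisions of $G$ whose unique optimal cycle is $Z^\star$.

## III. OPTIMAL REGRET AND EXACT DECOUPLING

We first confirm that $C(\phi)$ is the optimal regret constant. This is the Gaussian counterpart of results in [1], [4], [5], and the policy follows the estimate-and-verify approach of [3], [8]. We include a proof because our reward assumptions differ.

**Theorem 1.** *Every uniformly good policy satisfies $\liminf_T R_T^\pi(\phi)/\log T\ge C(\phi)$ for all $\phi\in\Phi(G)$. Some policy satisfies $R^\pi_T(\phi)/\log T\to C(\phi)$ for all $\phi\in\Phi(G)$.*

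*Proof.* Decompose the trajectory into a simple path and $N_T(Z)$ copies of each cycle $Z$, and let $N_T(e)$ count the traversals of $e$. Then
$$R_T^\pi=\sum_e\mathbb E[N_T(e)]\,\delta_e+O(1)=\sum_Z\mathbb E[N_T(Z)]\,\delta(Z)+O(1).$$

**Lower bound.** Let $\psi\in\Phi(G)$ have means $r'$ equal to $r$ on $Z^\star$, and a different optimal cycle. Consider the event that at most $\sqrt T$ steps are taken outside $Z^\star$. By uniform goodness, its probability tends to $1$ under $\phi$ and is $o(T^{\alpha-1})$ under $\psi$ for every $\alpha>0$. The change-of-measure inequality [9] gives
$$\tfrac12\sum_e\mathbb E_\phi[N_T(e)](r_e-r'_e)^2\ge(1-o(1))\log T.$$
Suppose the lower limit in the theorem is finite. Along a subsequence attaining it, $\mathbb E N_T(Z)/\log T\to x_Z$ for all $Z\neq Z^\star$. Thus $\sum_{e\notin Z^\star}\eta_e(r_e-r_e')^2\ge2$.

Distinct cycles have distinct edge sets outside $Z^\star$, so ties can be broken by small perturbations there. By continuity, the last inequality holds whenever $r'-r$ is supported on $Z\setminus Z^\star$ and sums to $\delta(Z)$. Minimizing over such $r'$ gives the constraint of $Z$ in (1).

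**A policy.** The policy interleaves exploration rounds $j=1,2,\dots$ with exploitation. Let $n_e$ and $\hat r_e$ be the counts and empirical means from exploration laps only. Before round $j$, let $\hat x$ be the least-norm solution of (1) for $\hat r$, and put $\hat x_Z=\infty$ on the empirically optimal cycle. If $j=1$ or that cycle is not unique, use $\hat x=0$. Round $j$ visits each cycle $Z$ and makes $\lceil j+j^2\min(\hat x_Z,j)\rceil$ laps. Define
$$L(r')=\sum_e\Big[\frac{n_e^2(\hat r_e-r_e')^2}{2(1+n_e)}-\frac12\log(1+n_e)\Big],\qquad\beta_k=k\log2+2\log k .$$
After round 1, the policy proceeds in epochs $k=1,2,\dots$. In epoch $k$, it runs further rounds, possibly none, until $\hat r$ has a unique optimal cycle that is also optimal for all $r'$ with $L(r')<\beta_k$. It then follows that cycle for $2^k$ steps.

The process $e^{L(r)}$ is the Gaussian mixture martingale of mean one [10]. By Ville's inequality, epoch $k$ exploits a wrong cycle with probability at most $e^{-\beta_k}$. Exploitation therefore costs $O(1)$ in total. Travel costs $O(1)$ per round, since the exploited cycle changes only after a round.

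**Cost of exploration.** Fix $\gamma>1$. Call an estimate *accurate* if its unique optimal cycle is $Z^\star$ and its cycle gaps are correct within a factor $\gamma$. By scaling in (1), an accurate estimate gives
$$\sum_{Z\ne Z^\star}\hat x_Z\delta(Z)\le\gamma^4C(\phi),\qquad\sum_{e\in Z\setminus Z^\star}2/\hat\eta_e\le\gamma^2\delta(Z)^2.$$
Let $j_0$ be a large constant, and let $\sigma\ge j_0$ be the least integer such that the estimates after all rounds $j\ge\sigma$ are accurate. Since $n_e\ge j$ after round $j$, Gaussian tail bounds show that $\sigma$ has finite moments, uniformly in $T$. For $j>\sigma$, the truncation at $j$ affects only $Z^\star$.

After round $j>\sigma$, put $m=\sum_{\sigma<i\le j}i^2$. Convexity gives $\sum_{e\in Z\setminus Z^\star}2/n_e\le\gamma^2\delta(Z)^2/m$, and $n_e\ge mj/2$ on $Z^\star$. For $j_0$ large, the vector $v=\frac{|Z|}{|Z^\star|}\mathbf 1_{Z^\star}-\mathbf 1_Z$ thus satisfies $\sum_e2v_e^2/n_e\le\gamma^3\delta(Z)^2/m$.

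If $Z$ beats $Z^\star$ under $r'$, then $\langle v,\hat r-r'\rangle\ge\delta(Z)/\gamma$. The Cauchy–Schwarz inequality then gives $L(r')\ge m/\gamma^6-O(\log j)$. Hence the number $J$ of rounds up to the end of epoch $k=\lceil\log_2T\rceil$ satisfies $J^3/3\le\gamma^7\beta_k+O(\sigma^3)$. These rounds cost at most $\gamma^4C(\phi)J^3/3+O(J^2+\sigma^4)$. Therefore $\limsup R_T^\pi/\log T\le\gamma^{11}C(\phi)$, and we let $\gamma\downarrow1$. ∎

From now on, all walks are in $G^\circ$. For a feasible $x$, call $w_e=2/\eta_e$ the *weight* of $e$. Decomposing a closed walk into cycles gives
$$w(W)\le\delta(W)^2\quad\text{for every closed walk }W.\tag{2}$$
Since $\eta_ew_e=2$, every set $F$ of edges satisfies
$$\sum_{e\in F}\frac2{D_e}=\sum_Zx_Z\sum_{e\in Z\cap F}\frac{w_e}{D_e}.\tag{3}$$

**Theorem 2.** *We always have $C(\phi)\le B(\phi)$. Moreover, the following are equivalent:*

1. *$C(\phi)=B(\phi)$ for every $\phi\in\Phi(G)$ with optimal cycle $Z^\star$;*
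2. *$\lambda(G,Z^\star)=0$;*
3. *the cycles of $G^\circ$ are pairwise edge-disjoint.*

*Proof.* As in the Kiefer–Wolfowitz theorem [11], we maximize a logarithmic potential, here $2\sum_e\log\eta_e-\sum_Zx_Z\delta(Z)^2$ over $x\ge0$. A maximizer exists because all cycle gaps are positive. Its optimality conditions state that $w(Z)\le\delta(Z)^2$, with equality if $x_Z>0$. It is therefore feasible, and (3) gives
$$C(\phi)\le\sum_Zx_Z\delta(Z)=\sum_Zx_Z\sum_{e\in Z}\frac{w_e}{\delta(Z)}\le B(\phi).\tag{4}$$

$1\Rightarrow2$. Suppose a string $Z$ has a bead $Y$. These are the only cycles in $Z\cup Y$. Put gap $1$ on an edge of $Z\setminus Y$, gap $2$ on an edge $f\in Y\setminus Z$, gap $0$ on the rest of $Z\cup Y$, and gap $3$ elsewhere. Equality in (4) requires $D_e=\delta(X)$ for all edges $e$ of each cycle $X$ with $x_X>0$. Some such cycle contains $f$, and it must be $Y$. But $Y$ contains an edge with $D_e=1$, so $C(\phi)<B(\phi)$.

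$2\Rightarrow3$. Suppose distinct cycles $Z,Z'$ share an edge. Then $Z'$ contains a path between two distinct states of $Z$ whose edges and inner states lie outside $Z$. Closing this path along $Z$ produces a bead.

$3\Rightarrow1$. The constraints become $x_Z\ge2|Z|/\delta(Z)^2$, so $C(\phi)=\sum_Z2|Z|/\delta(Z)=B(\phi)$. This is the decoupling of [1]. ∎

## IV. REGRET LOWER BOUNDS FOR OVERLAPPING CYCLES

By Theorem 2, any overlap in $G^\circ$ makes the bandit formula inexact for some rewards. We now show that only a long necklace can make it far from exact. The symbol $\lesssim$ hides absolute constants.

**Theorem 3.** *There is an absolute constant $c$ such that, for every graph $G$ and cycle $Z^\star$,*
$$\sqrt\lambda\le\kappa(G,Z^\star)\le1+c\sqrt\lambda .$$
*In particular, for every $\phi\in\Phi(G)$, every uniformly good policy satisfies*
$$\liminf_{T\to\infty}\frac{R_T^\pi(\phi)}{\log T}\ge\frac1{1+c\sqrt\lambda}\sum_{e\notin Z^\star}\frac2{D_e}.$$

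The upper bound on $\kappa$ rests on the next proposition. For each edge $e$, fix a cycle $Z_e\ni e$ of gap $D_e$. For a set $F$ of edges, let $\lambda_F$ be the largest number of beads of a necklace whose beads all belong to $\{Z_e:e\in F\}$.

**Proposition 1.** *Every set $F$ of edges of $G^\circ$ satisfies $\sum_{e\in F}2/D_e\lesssim\sqrt{1+\lambda_F}\;C(\phi)$.*

*Proof.* The plan is to choose a cycle that explores efficiently and cannot be split profitably. Cheap cycles can meet it only locally, and many of them will therefore be beads.

Let $x$ solve (1), with weights $w$. Let $h$ range over the integer powers of $2$. Define
$$F_h=\{e\in F:h/2<D_e\le h\},\qquad u_h(W)=\frac1{h^2}\sum_{e\in W,\ e\in F_h}w_e,\qquad U(W)=\sum_hh\,u_h(W).$$
We call $u_h(W)$ the *mass* of $W$ at scale $h$. A single edge has mass at most $1$, since $w_e\le D_e^2$.

Let $K=\max_ZU(Z)/\delta(Z)$, the maximum being over cycles. By (3), $\sum_{e\in F}2/D_e\le2KC(\phi)$. It suffices to prove $K\lesssim\sqrt{1+\lambda_F}$, and we may assume $K\ge1$.

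**An extremal cycle.** Put $b=5K$ and
$$\Psi(W)=\sum_hh\big(u_h(W)+\min\{u_h(W),b\}\big).$$
As a function of the multiset of edges, $\Psi$ is monotone and subadditive, and $U\le\Psi\le2U$. Fix a cycle $Z$ maximizing $\Psi(Z)/\delta(Z)$, and let $K'\in[K,2K]$ be the maximum. Subadditivity gives $\Psi(W)\le K'\delta(W)$ for every closed walk $W$. Also,
$$U(Z)\ge K\delta(Z)/2.\tag{5}$$

Fix a scale $h$. Call two distinct states of $Z$ *linked* if they lie on a common closed walk of gap at most $2h$. They divide $Z$ into two arcs. We claim that one of these arcs, $P$, satisfies
$$u_h(P)<b\qquad\text{and}\qquad u_h(P)\le\big(\delta(P)/h+2\big)^2.\tag{6}$$
The two parts of the linking walk complete the two arcs to closed walks $W,W'$, with $\delta(W)+\delta(W')\le\delta(Z)+2h$. By (2), both arcs satisfy the second inequality. If both had mass at least $b$, the truncated term at scale $h$ would be counted in full twice, so that
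$$\Psi(Z)+bh\le\Psi(W)+\Psi(W')\le K'(\delta(Z)+2h)\le\Psi(Z)+4Kh .$$
This contradicts $b=5K$ and proves the claim.

**Selecting beads at one scale.** Write $u=u_h(Z)$ and $d=\delta(Z)/h$, and suppose $u\ge4(b+1)$. Since edges have mass at most $1$, we can cut $Z$ greedily into $n=\lfloor u/(b+1)\rfloor\ge4$ consecutive blocks, each of mass at least $b$. As $b\ge5$, we have $n\ge2u/(3b)$. Assign each state to the block of its outgoing edge on $Z$.

Let $Q_j$ be the arc formed by blocks $j-1,j,j+1$, with indices modulo $n$. An arc of mass less than $b$ contains no whole block. So if one of two linked states is in block $j$, the other is in one of these three blocks, and the arc in (6) lies in $Q_j$.

Call block $j$ *light* if $\delta(Q_j)\le6\delta(Z)/n$. Since $\sum_j\delta(Q_j)=3\delta(Z)$, at least half of the blocks are light. Greedily choose at least $n/10$ light blocks whose indices are pairwise at cyclic distance at least $3$. Put
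$$s=(6d/n+2)^2\le162\,b^2d^2/u^2+8.$$

In each chosen block, select the first edge of $F_h$. Then repeatedly select the next edge of $F_h$ in the block whose tail is separated from the previously selected tail by mass more than $2s$. The mass from one selected tail to the next, or from the last one to the end of the block, is at most $2s+1$. Each chosen block thus supplies at least $b/(2s+1)$ edges.

For a selected edge $e$ in block $j$, let $I_e$ consist of the states of blocks $j-1,j,j+1$ that are within mass $s$ of its tail along $Q_j$. The sets $I_e$ are pairwise disjoint intervals of $Z$. By (6), $I_e$ contains every state linked to the tail of $e$. This has two consequences:

- Every state common to $Z_e$ and $Z$ lies in $I_e$, because $\delta(Z_e)\le h$.
- The selected cycles $Z_e$ are pairwise state-disjoint, because two that met would link their tails.

**Forming the necklace.** The first and last states of $Z_e$ in $I_e$ are distinct, since both ends of $e$ lie on $Z_e$. Replace the part of $Z$ between these two states by the path along $Z_e$ from the first to the last. Do this for every selected edge. By the two properties above, the result is a simple cycle that meets each selected $Z_e$ in exactly one path with at least one edge. Hence
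$$\lambda_F\ge\frac{nb}{10(2s+1)},\qquad\text{and so}\qquad u\le15\lambda_F\big(324\,b^2d^2/u^2+17\big).$$
Including the case $u<4(b+1)$, we obtain at every scale
$$u\lesssim K+\lambda_F+(\lambda_FK^2d^2)^{1/3}.\tag{7}$$

**Summing over scales.** By (2), we also have $u\le d^2$. As $h$ varies, $d$ runs through a geometric progression of ratio $2$. From (5) and (7),
$$\frac K2\le\sum_h\frac ud\lesssim\sum_h\min\Big\{d,\frac{K+\lambda_F}d\Big\}+\sum_h\min\Big\{d,\Big(\frac{\lambda_FK^2}d\Big)^{1/3}\Big\}.$$
In each sum, the terms decay geometrically on both sides of the point where the two arguments agree. Therefore
$$K\lesssim\sqrt{K+\lambda_F}+\lambda_F^{1/4}K^{1/2},$$
which implies $K\lesssim\sqrt{1+\lambda_F}$. ∎

*Proof of Theorem 3.* Subdivision preserves $\lambda$. The upper bound follows from Theorem 2 when $\lambda=0$, and otherwise from Proposition 1 with $F$ the set of all edges. Theorem 1 then gives the regret bound.

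Since $\kappa\ge1$, it remains to prove the lower bound for $\lambda\ge2$. Take a necklace with $\lambda$ beads. Its only cycles are the string and the beads. Assign gaps as follows:

- gap $1$ to one edge of each bead that is not on the string;
- gap $\sqrt\lambda$ to one edge of the string that is on no bead, and to every edge outside the necklace;
- gap $0$ to all other edges.

Beads have gap $1$, and every other cycle has gap at least $\sqrt\lambda$. In each bead, subdivide an edge shared with the string into a path of $n$ edges of gap $0$. Then $B(\phi)\ge2n\lambda$.

Fix $\theta\in(0,1)$, and let $N$ be the number of edges before subdivision. Give every cycle the rate $2N/(1-\theta)$, and add $2n/\theta$ to the rate of the string. Each new path has weight at most $\theta$, and all other edges together have weight at most $1-\theta$. So beads have weight at most $1$, and all other cycles have weight at most $\lambda$. The rates are feasible, and $C(\phi)\le2n\sqrt\lambda/\theta+O(1)$ as $n\to\infty$. Thus $\kappa\ge\theta\sqrt\lambda$, and we let $\theta\uparrow1$. ∎

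The amount of overlap alone does not determine the distortion. Suppose $G^\circ$ is a ladder, with two one-way lanes in opposite directions joined by rungs in both directions. It can have arbitrarily many disjoint cycles that all share edges with the outer cycle. However, every bead must contain an end column of its string, so $\lambda\le2$. The bandit formula is therefore accurate within an absolute constant on all ladders.

The lower bound on $\kappa$ used long paths. The next result shows that a large distortion needs many edges.

**Corollary 1.** *Every $\phi\in\Phi(G)$ with $N$ state-action pairs satisfies $B(\phi)\lesssim N^{1/3}C(\phi)$.*

*Proof.* Write $C=C(\phi)=\sum_e\eta_e\delta_e$. For real $h>0$, let $F=\{e:D_e\le h\}$ and $n_h=|F|$, and suppose $n_h>0$. On a cycle $Y$ of gap at most $h$, every edge has $\eta_e\ge2/\delta(Y)^2$. The edges of $Y$ thus contribute at least $2/h$ to $C$. Beads are disjoint, so $\max(1,\lambda_F)\le hC/2$.

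Proposition 1 now gives $n_h\lesssim(hC)^{3/2}$. Splitting the following integral at $h=N^{2/3}/C$, we get
$$B(\phi)=2\int_0^\infty\frac{n_h}{h^2}\,dh\lesssim\int_0^\infty\frac{\min\{(hC)^{3/2},N\}}{h^2}\,dh\lesssim N^{1/3}C.\qquad∎$$

## V. EXAMPLES

We treat two families. The first attains the order in Corollary 1. In the second, $\lambda\le1$ and the worst distortion can be computed exactly.

### A. Closing the Line Search

Say that $\phi'$ *extends* $\phi$ if it adds states or actions without changing the existing means or the unique optimal cycle. In a bandit, an extension can only increase the optimal regret. In a DMDP it can also decrease it.

**Corollary 2.** *Let $\phi'$ extend $\phi$, and let $\lambda$ and $N$ refer to $\phi'$. Then*
$$C(\phi)\lesssim\min\{\sqrt{1+\lambda},\,N^{1/3}\}\;C(\phi').$$
*For infinitely many $N$, some DMDP $\phi$ with edge-disjoint cycles has an extension by one action with $B(\phi')\ge C(\phi)\ge\frac14N^{1/3}C(\phi')$.*

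*Proof.* An extension adds terms to $B$ and cannot increase any $D_e$. Thus $C(\phi)\le B(\phi)\le B(\phi')$, and Theorem 3 and Corollary 1 apply.

For the second claim, take states $s_0,\dots,s_{m+1}$. Join $s_0$ and $s_1$ by a two-edge cycle with zero means, which will be optimal. For $1\le i\le m$, add a path of $n$ zero-mean edges from $s_i$ to $s_{i+1}$, and an edge of mean $-1$ back to $s_i$. The cycles are edge-disjoint, so $C(\phi)=2m(n+1)$.

For $\theta\in(0,1)$, add an edge from $s_{m+1}$ to $s_1$ with mean $-\sqrt{(m+1)\theta}$. It creates one new cycle. Give that cycle the rate $2n/\theta$, and give each old suboptimal cycle the rate $2/(1-\theta)$. The old cycles then have weight at most $1$, and the new one at most $(m+1)\theta$. Therefore
$$C(\phi')\le\frac{2m}{1-\theta}+2n\sqrt{\frac{m+1}\theta}.\tag{8}$$
With $m=n^2$ and $\theta=1/2$, this is at most $8n^2$. Meanwhile $C(\phi)=2n^2(n+1)$ and $N=n^2(n+1)+3\le(n+1)^3$. ∎

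For $n=1$, the DMDP $\phi$ is a line search problem of [1]. With $\theta=m^{-1/3}$, (8) shows that the new action lowers the optimal constant from $4m$ to at most $2m+O(m^{2/3})$. For large $m$, this action has the lowest mean in the DMDP. It helps because the learner can sweep the line and pay for a single return trip.

### B. Episodic Problems

A finite-horizon deterministic MDP with a fixed initial state becomes a DMDP when its last-stage actions are directed back to that state. Its cycles are the trajectories, and $D_e$ is the loss in return of the best trajectory through $e$. All cycles of $G^\circ$ pass through $o$, so $\lambda\le1$. Theorem 3 already gives a horizon-free bound, and we now find its best constant.

**Theorem 4.** *If every cycle shares a state with $Z^\star$, then $B(\phi)/4\le C(\phi)\le B(\phi)$. The constant $4$ cannot be lowered, even for finite-horizon problems.*

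The proof uses an inequality about intervals.

**Proposition 2.** *Let $w_1,\dots,w_n>0$, and let real numbers $a_i,b_i$ satisfy $b_k-a_i\ge\sqrt{w_i+\dots+w_k}$ for all $i\le k$. Then*
$$\sum_k\frac{w_k}{b_k-a_k}\le4(b_n-a_1).$$

*Proof.* Replace $a_i$ by $\max_{j\le i}a_j$ and $b_k$ by $\min_{j\ge k}b_j$. This preserves the hypothesis and the right side, and cannot decrease the left side. Interpolate linearly to get nondecreasing functions $a,b$ on $[1,n]$, and let $\ell=b-a>0$. Define
$$u(t)=\int_1^t\frac{db}{\ell^2},\qquad v(t)=u(t)+\frac1{\ell(t)},\qquad\text{so that}\quad dv=\frac{da}{\ell^2}.$$
For $z\in[0,v(n)]$, the set $\{t:u(t)\le z\le v(t)\}$ is a nonempty interval $[t_0,t_1]$. Put $L(z)=b(t_1)-a(t_0)$. The indices in this interval have total weight at most $L(z)^2$. Each $t$ belongs to it for a set of $z$ of length $1/\ell(t)$. Hence
$$\sum_k\frac{w_k}{\ell(k)}\le\int L(z)^2\,dz.\tag{9}$$

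Fix $z$. Write $\ell_i=\ell(t_i)$ and $M=\max_{[t_0,t_1]}\ell$, and define the linear functional
$$\Lambda(f)=f(\ell_0)+f(\ell_1)+\int_{t_0}^{t_1}f'(\ell)\,(da+db).$$
Since $da+db\ge|d\ell|$, we have $\Lambda(f)\ge2f(M)$ for every smooth $f$ that is nondecreasing on $(0,M]$. Direct calculation gives
$$\Lambda(1)=2,\qquad\Lambda(s)=2L,\qquad\Lambda(1/s)=2\big(v(t_0)-u(t_1)\big)\ge0.$$
Taking $f(s)=-s-M^2/s$ shows that $L\le2M$. The function $f(s)=(s-L/2)^3/s$ is nondecreasing on $(0,\infty)$ and is thus nonnegative at $M$. Expanding $\Lambda(f)\ge0$ gives $\Lambda(s^2)\ge\frac32L^2$, that is,
$$L^2\le\frac23\Big(\ell_0^2+\ell_1^2+2\int_{t_0}^{t_1}\ell\,(da+db)\Big).$$

Now integrate over $z$, and put $R=b_n-a_1$. We have
$$\int\ell_0^2\,dz=\ell(1)+a_n-a_1,\qquad\int\ell_1^2\,dz=\ell(n)+b_n-b_1,$$
and these sum to $2R$. By Fubini's theorem, the last term integrates to $2\int_1^n(da+db)\le4R$. So $\int L^2\,dz\le4R$, and (9) completes the proof. ∎

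*Proof of Theorem 4.* Let $x$ solve (1), and let $\operatorname{dist}(\cdot,\cdot)$ be the least gap of a walk between two states. Write a cycle as $Z=(e_1,\dots,e_n)$, starting from $o$, and set
$$a_i=\sum_{j<i}\delta_{e_j}-\operatorname{dist}(o,\mathrm{tail}\,e_i),\qquad b_i=\sum_{j\le i}\delta_{e_j}+\operatorname{dist}(\mathrm{head}\,e_i,o).$$
For $i\le k$, the difference $b_k-a_i$ is the gap of a closed walk containing $e_i,\dots,e_k$. By (2), Proposition 2 applies. We have $b_n-a_1=\delta(Z)$, and $b_i-a_i\le D_{e_i}$ because $Z_{e_i}$ passes through $o$. Hence $\sum_{e\in Z}w_e/D_e\le4\delta(Z)$, and (3) gives $B(\phi)\le4C(\phi)$.

For sharpness, take $m$ petals $o\to y_i\to\dots\to y_i'\to o$, with $n$ edges from $y_i$ to $y_i'$. The first edge of each petal has gap $1$, and the others have gap $0$. For $i<m$, add a shortcut $y_i'\to y_{i+1}$ of gap $\gamma\in(0,1)$. Then $B(\phi)\ge2m(n+2)$. This is the reduced graph of a problem with horizon $m(n+1)+1$, in which petal $i$ leaves the optimal trajectory after $(i-1)(n+1)$ steps.

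Give each petal the rate $4/\gamma$. Give the cycle through all shortcuts the rate $\rho=(n+1)/(2\gamma(1-\gamma)^2)$. A cycle with $j$ shortcuts has gap $1+j\gamma=(1-\gamma)+(j+1)\gamma$. Its weight is at most
$$\gamma+4\gamma(1-\gamma)^2(j+1)\le\gamma+(1-\gamma)(1+j\gamma)^2\le(1+j\gamma)^2 .$$
So $C(\phi)\le4m/\gamma+(1+m\gamma)\rho$. Letting $m,n\to\infty$ gives $\liminf B(\phi)/C(\phi)\ge4(1-\gamma)^2$, and we let $\gamma\downarrow0$. ∎

## VI. CONCLUDING REMARKS

One graph parameter governs how far a deterministic MDP can be from a bandit. The bandit formula is exact for all rewards when no necklace has a bead. Otherwise its worst error over subdivisions is of order $\sqrt\lambda$. In particular, on a class of pairs $(G,Z^\star)$ closed under subdivision, the formula is accurate within a constant exactly when necklace sizes are bounded.

Our results are asymptotic, and assume Gaussian rewards and a unique optimal cycle. We have not optimized the constant in Theorem 3. It remains open to determine the distortion of a fixed graph without subdivisions, and to treat bounded rewards, for which some cycles can be ruled out without being explored.
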